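\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Hat{\widehat}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\ox{\bar{x}}
\def\O{\Omega}
\def\dn{\downarrow}
\def\h{\hfill\square}
\def\epi{\mbox{\rm epi}}
\def\dom{\mbox{\rm dom}}
\def\Sf{\Hat\Sigma}
\def\Sc{\Sigma_{\rm c}}
\def\SL{\Sigma_{\rm L}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Hausdorff Dimension of the Non-Calm Set of Minimal Time Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
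\end{center}
{\small
\noindent{\bf Abstract.} Several subdifferential formulas for the minimal time function were first proved under a calmness assumption, which was later removed. We ask how many points this assumption excludes. For every compact convex dynamics $F$ spanning $\R^n$, we find the largest Hausdorff dimension, over all closed targets, of the set of points outside the target where the minimal time function is finite but not calm. Unless this set is always empty, the answer is $n-1+\alpha(F)$, where $1/\alpha(F)$ is the infimum of the orders of contact between $F$ and the boundary rays of the cone it generates. For a Euclidean ball not containing the origin, the answer is $n-\frac12$. The same number governs the failure of Lipschitz continuity and the existence of nonzero Fr\'echet singular subgradients. We also characterize the dynamics for which calmness is equivalent to local Lipschitz continuity.\\[1ex]
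{\bf Key words.} minimal time function, calmness, Fr\'echet singular subdifferential, Hausdorff dimension, order of contact.\\
{\bf AMS subject classifications.} 49J52, 49N60, 28A78, 52A20
}

\section{Introduction}

Variational analysis studies a nonsmooth function in two complementary ways. One is to compute its generalized derivatives at a given point, and the other is to estimate the size of the set where it behaves badly; see \cite{rw} for both. Estimates of the second kind tell us how much is gained when a regularity assumption is dropped from a formula of the first kind.

An important class of nonsmooth functions comes from time optimal control. Given a nonempty closed target $\O\subset\R^n$ and a nonempty compact convex set $F$ of velocities, the \emph{minimal time function} is
\begin{equation}\label{mt}
T^F_\O(x):=\inf\big\{t\ge0\;\big|\;(x+tF)\cap\O\neq\emptyset\big\}.
\end{equation}
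When $0\in{\rm int}(F)$, this function is Lipschitz continuous, and its subgradients were computed in \cite{CW,HNg}. Without this condition, Jiang and He \cite{JH} obtained formulas at points $\ox\notin\O$ where the function is \emph{calm}, meaning that for some $\kappa\ge 0$
\begin{equation*}
|T^F_\O(x)-T^F_\O(\ox)|\le\kappa\|x-\ox\|\;\mbox{ for all $x$ near $\ox$}.
\end{equation*}
The calmness assumption was removed from various formulas by Mordukhovich and Nam \cite{MN}, Sun and He \cite{SH}, and Nam and Cuong \cite{NC}. The last paper also introduces and computes the Fr\'echet singular subdifferential of \eqref{mt}, which can be nontrivial only where calmness fails. These works leave open how large the set of such points can be.

For other control systems, the size of the non-Lipschitz set has received some attention. Colombo, Nguyen and Nguyen \cite{CNN} proved that it is countably $(n-1)$-rectifiable for normal linear systems whose target is the origin. Cannarsa, Marigonda and Nguyen \cite{CMN} bounded its Hausdorff measure under regularity assumptions on the target, and Albano, Basco and Cannarsa \cite{ABC} proved that it is Lebesgue null for analytic sub-Riemannian systems in $\R^3$. There are also related null set theorems for mass transported at the speed of light \cite{BPP,KS}. For \eqref{mt} with an arbitrary closed target, the best information we know of is that the non-calm set is Lebesgue null when $F$ spans $\R^n$, which follows from \cite{CC}.

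This paper determines the sharp dimension bound for every such $F$, with no smoothness or strict convexity assumption. Let $\Gamma(F)$ be the set of nonzero points at which boundary rays of the cone $\R_+F$ leave $F$. If $\Gamma(F)=\emptyset$, calmness never fails on $\dom(T^F_\O)\setminus\O$. Otherwise, our main result (Theorem~\ref{main}) states that
\begin{equation*}
\max_\O\ \dim\big\{x\in\dom(T^F_\O)\setminus\O\;\big|\;T^F_\O\mbox{ is not calm at }x\big\}=n-1+\alpha(F),
\end{equation*}
where
\begin{equation*}
\alpha(F)=\sup_{q\in\Gamma(F)}\ \liminf_{s\dn0}\frac{\log s}{\log d((1+s)q;F)}.
\end{equation*}
The formula remains true for the larger set of non-Lipschitz points and for the smaller set of points with a nonzero Fr\'echet singular subgradient. Every value in $[n-1,n]$ occurs. In particular, the rectifiability found in \cite{CNN} fails for general targets even when $F$ is a ball. The upper estimate is a covering argument, and most of the work lies in constructing extremal targets from information about $F$ along a single ray. We also identify the dynamics for which Fr\'echet subgradients can exist at non-calm points (Theorem~\ref{dich}).

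In what follows $n\ge2$, a \emph{target} is a nonempty closed subset of $\R^n$, and $F$ is a compact convex set whose linear span is $\R^n$; Remark~\ref{span} explains the last assumption. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball, $d(x;F)$ for the distance from $x$ to $F$, and $\dim$ for Hausdorff dimension. We also put $\|F\|:=\max\{\|v\|\;|\;v\in F\}$ and $t^+:=\max\{t,0\}$, and we abbreviate $T^F_\O$ to $T$.

\section{Preliminaries}

In this section we define the sets to be measured and the exponent $\alpha(F)$, and we list the known results on which the proofs rely.

Let $g\colon\R^n\to(-\infty,\infty]$, $\ox\in\dom(g)$ and $\ve\ge0$. The \emph{$\ve$-Fr\'echet subdifferential} of $g$ at $\ox$ is
\begin{equation*}
\Hat\partial_\ve g(\ox):=\Big\{p\in\R^n\;\Big|\;\liminf_{x\to\ox}\frac{g(x)-g(\ox)-\la p,x-\ox\ra}{\|x-\ox\|}\ge-\ve\Big\},
\end{equation*}
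and $\Hat\partial g(\ox):=\Hat\partial_0g(\ox)$. As in \cite[Definition~3.1]{NC}, the \emph{Fr\'echet singular subdifferential} $\Hat\partial^\infty g(\ox)$ consists of all $p$ such that
\begin{equation*}
\la p,x-\ox\ra\le o\big(\|x-\ox\|+|\lambda-g(\ox)|\big)\;\mbox{ as }(x,\lambda)\to(\ox,g(\ox))\mbox{ in }\epi(g).
\end{equation*}
Given a target $\O$, define
\begin{align*}
\Sf(\O)&:=\big\{x\in\dom(T)\setminus\O\;\big|\;\Hat\partial^\infty T(x)\ne\{0\}\big\},\\
\Sc(\O)&:=\big\{x\in\dom(T)\setminus\O\;\big|\;T\mbox{ is not calm at }x\big\},\\
\SL(\O)&:=\big\{x\in\dom(T)\setminus\O\;\big|\;T\mbox{ is not Lipschitz continuous around }x\big\}.
\end{align*}
If $T$ is calm at $x$ and $p\in\Hat\partial^\infty T(x)$, testing the definition at $(x+tp,T(x+tp))$ gives $t\|p\|^2\le o(t)$ as $t\dn0$, so $p=0$. Therefore
\begin{equation}\label{chain}
\Sf(\O)\subset\Sc(\O)\subset\SL(\O).
\end{equation}

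The Minkowski gauge $\rho_F(v):=\inf\{t\ge0\;|\;v\in tF\}$ is sublinear and lower semicontinuous. Its domain is the convex cone $C:=\R_+F$, which need not be closed, and $T(x)=\min\{\rho_F(w-x)\;|\;w\in\O\}$.

\begin{Definition}\label{graz} The set of grazing velocities of $F$ is
\begin{equation*}
\Gamma(F):=\big\{q\in{\rm bd}(C)\;\big|\;\rho_F(q)=1\big\}.
\end{equation*}
For $q\in\Gamma(F)$ and $s\ge0$, let $d_q(s):=d((1+s)q;F)$. We call $q$ tangential if $d_q(s)/s\to0$ as $s\dn0$, and transversal otherwise. When $\Gamma(F)\neq\emptyset$, we put
\begin{equation*}
\alpha(q):=\liminf_{s\dn0}\frac{\log s}{\log d_q(s)}\quad\mbox{and}\quad\alpha(F):=\sup_{q\in\Gamma(F)}\alpha(q).
\end{equation*}
\end{Definition}

The function $d_q$ is convex, $d_q(0)=0$, and $0<d_q(s)\le s\|q\|$ for $s>0$. Hence $d_q$ is increasing, $0\le\alpha(q)\le1$, and $\alpha(q)=1$ if $q$ is transversal. If $d_q(s)$ is comparable to $s^m$ near $0$, then $\alpha(q)=1/m$. In general,
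\begin{align}
0<\beta<\alpha(q)&\ \Longrightarrow\ d_q(s)\ge s^{1/\beta}\mbox{ for all small }s>0,\label{below}\\
\beta>\alpha(q)&\ \Longrightarrow\ \limsup_{s\dn0}\,s/d_q(s)^\beta=\infty.\label{above}
\end{align}
For each $q\in\Gamma(F)$, a hyperplane supporting $C$ at $q$ provides a vector $\nu$ with
\begin{equation}\label{nu}
\|\nu\|=1,\quad\la\nu,q\ra=0,\quad\la\nu,v\ra\ge0\;\mbox{ for all }v\in F.
\end{equation}

Replacing $F$ by $F_0:=[0,1]F$ does not change $\rho_F$, $T$ or $\Gamma(F)$, and it changes each $d_q$ only by a bounded factor. Indeed, let $\lambda v$, with $\lambda\in[0,1]$ and $v\in F$, be the point of $F_0$ nearest to $(1+s)q$, and let $\delta$ be the distance between them. Then $\delta\le s\|q\|$, so $\lambda\ge\|q\|/\|F\|$, and
\begin{equation*}
\delta\le d_q(s)\le d\big(\lambda^{-1}(1+s)q;F\big)\le\delta/\lambda\le\delta\|F\|/\|q\|.
\end{equation*}
We may therefore assume $0\in F$ when proving the general statements below. Then
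\begin{equation}\label{enl}
\O_r:=\{x\;|\;T(x)\le r\}=\O-rF\;\mbox{ for all }r\ge0,
\end{equation}
and consequently
\begin{equation}\label{dp}
T(x)\le T(x+tv)+t\;\mbox{ for all }v\in F\mbox{ and }t\ge0.
\end{equation}

We use the following known facts.\\[1ex]
{\bf (A)} A function $g\colon\R^n\to\R$ that is nondecreasing in each variable is Fr\'echet differentiable almost everywhere \cite{CC}.\\[1ex]
{\bf (B)} If $P$ is a convex body in an $N$-dimensional Euclidean space and $b$ is its centroid, then $-(P-b)\subset N(P-b)$. This is due to Minkowski and Radon; see \cite{BF}.\\[1ex]
{\bf (C)} If a compact set $E\subset\R$ carries a probability measure $\mu$ with $\mu(I)\le c\,({\rm length}\,I)^\sigma$ for all short intervals $I$, then $\dim E\ge\sigma$. The image of any set $E$ under a $\tau$-H\"older map has dimension at most $(\dim E)/\tau$; see \cite[Chapters~2 and~4]{Fa}.\\[1ex]
{\bf (D)} Let $G\subset\R^n$, $\nu\neq0$ and $\beta>0$. If $\dim(G\cap(y+\R\nu))\ge\beta$ for all $y$ in a nonempty open subset of $\nu^\perp$, then $\dim G\ge n-1+\beta$. This follows from \cite[Theorem~7.7]{Ma}.

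\section{Calmness and Lipschitz Continuity of Minimal Time Functions}

In this section we show that only grazing velocities can destroy Lipschitz continuity, and we find when they always destroy calmness as well.

For $\ox\in\dom(T)\setminus\O$, the set of \emph{optimal velocities}
\begin{equation*}
Q(\ox):=\{q\in F\;|\;\ox+T(\ox)q\in\O\}
\end{equation*}
is nonempty and compact, and $\rho_F=1$ on it.

\begin{Proposition}\label{opt} Let $\ox\notin\O$ and $r:=T(\ox)<\infty$.\\[1ex]
{\bf (i)} If $Q(\ox)\cap\Gamma(F)=\emptyset$, then $T$ is Lipschitz continuous around $\ox$.\\
{\bf (ii)} If $q\in Q(\ox)\cap\Gamma(F)$, then for every $s\in(0,1]$ there is a point $x_s$ with
\begin{equation*}
0<\|x_s-\ox\|\le r\,d_q(s)\quad\mbox{and}\quad T(x_s)\le T(\ox)-rs/2.
\end{equation*}
\end{Proposition}
{\bf Proof.} (i) The compact set $W:=\ox+rQ(\ox)\subset\O$ satisfies $W-\ox\subset{\rm int}(C)$. Choose $\eta>0$ with $W-\ox+2\eta\B\subset{\rm int}(C)$. The convex function $\rho_F$ is Lipschitz continuous on this compact set. Let $x_k\to\ox$. Since $T(x_k)\le\rho_F(w-x_k)$ for $w\in W$, we have $\limsup_kT(x_k)\le r$. For large $k$, take $w_k\in\O$ with $\rho_F(w_k-x_k)=T(x_k)$. The sequence $(w_k)$ is bounded, and each of its cluster points $w$ satisfies $\rho_F(w-\ox)\le r$, so $w\in W$. It follows that
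\begin{equation*}
T(x)=\min\big\{\rho_F(w-x)\;\big|\;w\in\O\cap(W+\eta\B)\big\}\;\mbox{ for all $x$ near $\ox$}.
\end{equation*}
The functions under the minimum have a common Lipschitz constant on $\ox+\eta\B$, which proves (i).

(ii) Let $v_s$ be the point of $F$ nearest to $(1+s)q$, and put $x_s:=\ox+rq-\frac r{1+s}v_s$. Then $\|x_s-\ox\|=\frac r{1+s}d_q(s)$. Since $\ox+rq\in\O$, we also have $T(x_s)\le\frac r{1+s}\le r-rs/2$. $\h$

\medskip
The next lemma transfers two properties of monotone functions to $T$. For continuous monotone functions, the bound in (ii) is due to Buczolich and Seuret \cite{BS}. We give the short argument because $T$ may be discontinuous.

\begin{Lemma}\label{mono} Let $\O$ be a target, and let $T_R:=\min\{T,R\}$ for $R>0$.\\[1ex]
{\bf (i)} The set $\Sc(\O)$ is Lebesgue null.\\
{\bf (ii)} For $0<\beta<1$, the set
\begin{equation*}
E_{R,\beta}:=\Big\{x\in\R^n\;\Big|\;\limsup_{y\to x}\frac{|T_R(y)-T_R(x)|}{\|y-x\|^\beta}=\infty\Big\}
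\end{equation*}
has dimension at most $n-1+\beta$.
\end{Lemma}
{\bf Proof.} After a linear change of variables, $F$ contains the standard basis. By \eqref{dp}, the real-valued function $g(x):=T_R(x)+x_1+\dots+x_n$ is nondecreasing in each variable. Thus $T_R$ is differentiable almost everywhere by (A). If $T_R$ is differentiable at $x$ and $T(x)<R$, then $T=T_R$ near $x$, so $T$ is calm at $x$. Letting $R$ run through $\N$ gives (i).

For (ii), fix $m\in\N$, and let $e:=(1,\dots,1)$ and $\delta:=2^{-k}$ with $k\in\N$. Call a dyadic cube $a+[0,\delta]^n\subset[-m,m]^n$ \emph{bad} if
\begin{equation*}
g(a+2\delta e)-g(a-\delta e)\ge\delta^\beta.
\end{equation*}
The left-hand side is the oscillation of $g$ on the concentric cube of side $3\delta$. Hence every point of $E_{R,\beta}\cap[-m,m]^n$ lies in a bad cube for infinitely many $k$. The corners $a$ lie on $O(\delta^{1-n})$ lines parallel to $e$. Along each of these lines the left-hand sides telescope, and their sum is at most $3[g((m+1)e)-g(-(m+1)e)]$. So there are $O(\delta^{1-n-\beta})$ bad cubes of side $\delta$. For $\sigma>n-1+\beta$, the series $\sum_k2^{k(n-1+\beta)}2^{-k\sigma}$ converges, and therefore $E_{R,\beta}\cap[-m,m]^n$ has zero $\sigma$-dimensional Hausdorff measure. $\h$

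\medskip
We can now compare calmness with Lipschitz continuity. Condition (i) below plays the same role as the infinite slope condition on relativistic transport costs in \cite{BPP}.

\begin{Theorem}\label{dich} The following properties of $F$ are equivalent.\\[1ex]
{\bf (i)} Every grazing velocity of $F$ is tangential.\\
{\bf (ii)} $\Sc(\O)=\SL(\O)$ for every target $\O$.\\
{\bf (iii)} $\SL(\O)$ is Lebesgue null for every target $\O$.\\
{\bf (iv)} $\Hat\partial T(x)=\emptyset$ for every target $\O$ and every $x\in\Sc(\O)$.\\[1ex]
When they hold, $\Hat\partial_\ve T(x)=\emptyset$ for all $x\in\SL(\O)$ and $\ve\ge0$.
\end{Theorem}
{\bf Proof.} Assume (i), and let $\ox\in\SL(\O)$. By Proposition~\ref{opt}, there are $q\in Q(\ox)\cap\Gamma(F)$ and points $x_s\to\ox$ with
\begin{equation*}
\frac{T(x_s)-T(\ox)}{\|x_s-\ox\|}\le-\frac s{2d_q(s)}\to-\infty\;\mbox{ as }s\dn0.
\end{equation*}
This gives (ii), (iv) and the last assertion. By Lemma~\ref{mono}(i), property (ii) implies (iii).

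It remains to show that (iii) and (iv) both fail if some $q\in\Gamma(F)$ is transversal. In that case the convex function $d(\cdot;F)$ has a positive directional derivative at $q$ in the direction $q$. So it has a subgradient at $q$ whose inner product with $q$ is positive. Normalizing this subgradient gives a vector $p$ such that
\begin{equation}\label{p}
\la p,v\ra\le\la p,q\ra=1\;\mbox{ for all }v\in F.
\end{equation}
Take $\nu$ as in \eqref{nu}, let $(t_j)$ enumerate the nonnegative rationals, and define
\begin{equation}\label{u}
\psi(t):=\sum_{j=1}^\infty2^{-j}\sqrt{(t-t_j)^+},\quad u(x):=\psi(\la\nu,x\ra)-\la p,x\ra,\quad\O:=\{x\;|\;u(x)\le0\}.
\end{equation}
The function $\psi$ is continuous and nondecreasing. For $v\in F$ and $t\ge0$ we have $u(x+tv)\ge u(x)-t$, with equality if $v=q$. Hence $\O$ is a target and $T=u^+$.

If $u(x)>0$ and $\la\nu,x\ra=t_j$, then $T(x+t\nu)-T(x)\ge2^{-j}\sqrt t-\|p\|t$ for $t>0$, so $x\in\Sc(\O)$. Such points are dense in the open set $\{x\;|\;u(x)>0,\ \la\nu,x\ra>0\}$, which contains $\nu-tq$ for large $t$. This open set lies in $\SL(\O)$, and (iii) fails. Moreover, $-q\in\Sc(\O)$, while $T(x)\ge-\la p,x\ra$ for all $x$, with equality at $x=-q$. Thus $-p\in\Hat\partial T(-q)$, and (iv) fails. $\h$

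\medskip
In particular, \cite[Theorem~5.2]{NC} can produce subgradients at a non-calm point only if $F$ has a transversal grazing velocity.

\begin{Remark}\label{span}{\rm Suppose that $F\ne\{0\}$ does not span $\R^n$. Take a unit vector $\nu$ orthogonal to $F$, and any $p$ and $q\in F$ satisfying \eqref{p}. Then the identity $T=u^+$ holds for every continuous $\psi$ in \eqref{u}, monotone or not. If $\psi$ is calm at no point, then $\Sc(\O)$ is the whole nonempty open set $\R^n\setminus\O$. So for such dynamics there is no nontrivial bound on the non-calm set.}
\end{Remark}

\section{Functions with Increments Bounded by a Convex Function}

In this section we construct the functions whose graphs will serve as extremal targets. Their increments must be bounded above by a given convex function $\ph$, and yet they must take many values on each line of a parallel family. If $\ph$ is a power of the norm, this is achieved by the Cantor-type constructions that show the sharpness of Sard's theorem, which go back to Whitney \cite{Wh}; see also \cite{Yo}. Here the growth of $\ph$ is known along one ray only. Its sublevel sets may be far from symmetric and may change shape from one scale to the next. The two lemmas below handle this with constants that depend only on the dimension.

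Throughout the section, $H$ is a Euclidean space of dimension $N\ge1$, and $\B$ is its closed unit ball.

\begin{Lemma}\label{cent} Let $S\subset H$ be a compact convex set with $0\in{\rm int}(S)$, and let $|\cdot|$ be the norm with unit ball $S\cap(-S)$. Then there exists $b\in H$ such that
\begin{equation*}
|\la b,v\ra|\le|v|\quad\mbox{and}\quad\la b,v\ra\le\rho_S(v)-\frac{|v|}{N+1}\quad\mbox{for all }v\in H.
\end{equation*}
\end{Lemma}
{\bf Proof.} The polar $S^\circ$ is a convex body with support function $\rho_S$, and $|v|=\max\{\rho_S(v),\rho_S(-v)\}$. Let $b$ be the centroid of $S^\circ$. The first inequality holds because $b\in S^\circ$. Taking support functions in (B) gives
\begin{equation*}
\rho_S(-v)+\la b,v\ra\le N\big(\rho_S(v)-\la b,v\ra\big).
\end{equation*}
Thus $(N+1)\la b,v\ra\le(N+1)\rho_S(v)-\rho_S(v)-\rho_S(-v)\le(N+1)\rho_S(v)-|v|$. $\h$

\begin{Lemma}\label{net} Let $L$ be a positive integer and $M:=L(2L+1)^{N-1}$. For every norm $|\cdot|$ on $H$ and every $a\in H$ with $|a|=1$, there exists $\Lambda\subset H$ with the following properties.\\[1ex]
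{\bf (i)} $|c-c'|\ge L$ for all distinct $c,c'\in\Lambda$.\\
{\bf (ii)} For every $z\in H$ there are $t\in[0,M]$ and $c\in\Lambda$ with $|z+ta-c|\le1$.
\end{Lemma}
{\bf Proof.} All distances in this proof refer to $|\cdot|$. Choose a linear functional $\xi$ of norm one with $\xi(a)=1$. Let $P$ be a maximal subset of $\ker\xi$ whose points are at mutual distances at least $1$. By comparison of volumes, each ball of radius $L$ in $\ker\xi$ contains at most $J:=(2L+1)^{N-1}$ points of $P$. A greedy coloring therefore splits the countable set $P$ into classes $P_0,\dots,P_{J-1}$ such that distinct points of the same class are at distance at least $L$. Put
\begin{equation*}
\Lambda:=\bigcup_{i\in\Z}\big(P_{i\bmod J}+iLa\big).
\end{equation*}
Points with different indices $i$ satisfy $|c-c'|\ge|\xi(c-c')|\ge L$, so (i) holds. Given $z$, maximality yields $j$ and $p\in P_j$ with $|z-\xi(z)a-p|\le1$. Choose $i\equiv j\pmod J$ with $t:=iL-\xi(z)\in[0,JL]$. Then (ii) holds with $c:=p+iLa$. $\h$

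\medskip
We now combine the two lemmas over a rapidly decreasing sequence of scales.

\begin{Theorem}\label{flat} Let $q\in H\setminus\{0\}$, $0<\beta<1$ and $s_0>0$. Suppose that $\ph\colon H\to[0,\infty)$ is convex and
\begin{equation*}
\ph(0)=\ph(-q)=0,\qquad\ph(sq)\ge s^{1/\beta}\;\mbox{ for }0\le s\le s_0.
\end{equation*}
Then for every $\ve\in(0,\|q\|/2]$ there exist a compact set $A\subset\ve\B$, a function $f\colon A\to\R$ and $\eta>0$ such that\\[1ex]
{\bf (i)} $f(z')-f(z)\le\ph(z'-z)$ for all $z,z'\in A$;\\
{\bf (ii)} $\dim f\big(A\cap(u+\R q)\big)\ge\beta$ for all $u\in\eta\B$.
\end{Theorem}
{\bf Proof.} Let $L:=7(N+1)$, take $M$ from Lemma~\ref{net}, and put
\begin{equation*}
M':=2M+2,\qquad\delta_k:=4^{-k^2},\qquad\ell_k:=\delta_k^\beta.
\end{equation*}
Fix $k_0\in\N$ so large that $\ell_{k_0}<s_0$, $\ell_{k_0}\|q\|<\ve$, and $\ell_{k-1}\ge M'\ell_k$ for all $k>k_0$. For $k\ge k_0$, define
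\begin{equation*}
S_k:=\big\{z\in H\;\big|\;\|z\|\le\|q\|,\ \ph(z)\le\delta_k\big\}+[-\ell_k,\ell_k]q,\qquad K_k:=S_k\cap(-S_k).
\end{equation*}
Since $\ph$ is continuous, $S_k$ is a compact convex neighborhood of $0$. Let $|\cdot|_k$ be the norm with unit ball $K_k$.

We first record two properties of these norms. Let $k>k_0$ and $\theta:=\delta_k/\delta_{k-1}$. Then $\ph(\theta z)\le\theta\ph(z)$ and $\theta\ell_{k-1}\le\ell_k$, so $\theta S_{k-1}\subset S_k$. Hence
\begin{equation}\label{n1}
|z|_k\le\frac{\delta_{k-1}}{\delta_k}\,|z|_{k-1}\;\mbox{ for all }z\in H\mbox{ and }k>k_0.
\end{equation}
Next, $s\mapsto\ph(sq)$ is nondecreasing on $[0,\infty)$, so $\ph(sq)>\delta_k$ whenever $s>\ell_k$. Thus $sq\notin S_k$ for $s>2\ell_k$. Since $\ell_kq\in K_k$, we obtain
\begin{equation}\label{n2}
1/2\le\ell_k|q|_k\le1\;\mbox{ for all }k\ge k_0.
\end{equation}

Let us now define $A$ and $f$. Put $\Lambda_{k_0}:=\{0\}$. For $k>k_0$, let $\Lambda_k$ be given by Lemma~\ref{net} for the norm $|\cdot|_k$ and the vector $q/|q|_k$, and let $b_k$ be given by Lemma~\ref{cent} for $S_k$. The sets $c+2K_k$ with $c\in\Lambda_k$ will be called the \emph{cells of level $k$}. They are pairwise disjoint because $L>4$, and they form a locally finite family. So the set
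\begin{equation*}
A:=\ve\B\cap\bigcap_{k\ge k_0}(\Lambda_k+2K_k)
\end{equation*}
is compact. For $z\in A$, let $c_k(z)\in\Lambda_k$ be the center of the cell of level $k$ containing $z$, and put
\begin{equation*}
f_k(z):=\delta_{k+1}\big\la b_k,c_k(z)-c_{k-1}(z)\big\ra,\qquad f(z):=\sum_{k>k_0}f_k(z).
\end{equation*}
By \eqref{n1},
\begin{equation*}
|c_k(z)-c_{k-1}(z)|_k\le|c_k(z)-z|_k+|z-c_{k-1}(z)|_k\le4\delta_{k-1}/\delta_k.
\end{equation*}
Since $\delta_{k+1}\delta_{k-1}=\delta_k^2/16$, this gives $|f_k(z)|\le\delta_k/4$. Hence the series converges, and
\begin{equation}\label{tail}
\sum_{j\ge k}|f_j(z)|\le\delta_k/2\;\mbox{ for all }k>k_0.
\end{equation}

To prove (i), fix $z,z'\in A$. If $c_k(z)=c_k(z')$ for all $k$, then $f(z)=f(z')$ and there is nothing to prove. Otherwise, let $k>k_0$ be the first level at which $v:=c_k(z')-c_k(z)$ is nonzero. Then $f_j(z)=f_j(z')$ for $j<k$, and $f_k(z')-f_k(z)=\delta_{k+1}\la b_k,v\ra$. So \eqref{tail} yields
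\begin{equation}\label{two}
f(z')-f(z)\le\delta_k\quad\mbox{and}\quad f(z')-f(z)\le\delta_{k+1}\big(\la b_k,v\ra+1\big).
\end{equation}
If $\ph(z'-z)>\delta_k$, the first inequality gives (i). Suppose that $\ph(z'-z)\le\delta_k$. Since $\|z'-z\|\le2\ve\le\|q\|$, we have $z'-z\in S_k$, and so $v\in S_k+4K_k\subset5S_k$. Also $|v|_k\ge L$, and Lemma~\ref{cent} gives $\la b_k,v\ra\le5-7=-2$. The second inequality in \eqref{two} now shows that
\begin{equation}\label{drop}
\ph(z'-z)\le\delta_k\ \Longrightarrow\ f(z')-f(z)\le-\delta_{k+1}.
\end{equation}
As $\ph\ge0$, this proves (i).

To prove (ii), choose $\eta>0$ with $\eta\B\subset K_{k_0}$ and $\eta+\ell_{k_0}\|q\|\le\ve$. Fix $u\in\eta\B$, so that $u+[0,\ell_{k_0}]q\subset\ve\B\cap2K_{k_0}$. We claim that the compact set
\begin{equation*}
A_u:=\big\{s\in[0,\ell_{k_0}]\;\big|\;u+sq\in A\big\}
\end{equation*}
has dimension one. Let $k>k_0$ and $t\in\R$. By Lemma~\ref{net}(ii) and \eqref{n2}, there is $s\in[t,t+2M\ell_k]$ with $u+sq\in\Lambda_k+K_k$. Then $I:=[s,s+\ell_k]$ is contained in $[t,t+M'\ell_k)$, and $u+Iq\subset\Lambda_k+2K_k$. Consequently, every interval of length $\ell_{k-1}$ contains
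\begin{equation*}
n_k:=\Big\lfloor\frac{\ell_{k-1}}{M'\ell_k}\Big\rfloor\ge\frac{\ell_{k-1}}{2M'\ell_k}
\end{equation*}
disjoint closed intervals $I$ of length $\ell_k$ with $u+Iq\subset\Lambda_k+2K_k$.

Starting from $[0,\ell_{k_0}]$ and repeating this selection, we obtain a Cantor subset of $A_u$. Let $\mu$ be the probability measure on it that gives equal mass to all selected intervals of the same level. At level $k$ this mass is at most $(2M')^k\ell_k/\ell_{k_0}$. An interval $I$ whose length lies in $[\ell_{k+1},\ell_k)$ meets at most two selected intervals of level $k$. Since $\ell_k=4^{-\beta k^2}$, for every $\sigma\in(0,1)$ there is a constant $C_\sigma$, independent of $k$, such that
\begin{equation*}
\mu(I)\le2(2M')^k\ell_k/\ell_{k_0}\le C_\sigma\ell_{k+1}^\sigma\le C_\sigma({\rm length}\,I)^\sigma.
\end{equation*}
The claim follows from (C).

Finally, let $s'<s$ belong to $A_u$, and put $z:=u+sq$ and $z':=u+s'q$. Choose $j>k_0$ with $8\ell_j<s-s'\le8\ell_{j-1}$. By \eqref{n2} we have $|z-z'|_j>4$, so the first level $k$ at which $z$ and $z'$ lie in different cells satisfies $k\le j$. Moreover, $\ph(z'-z)=0$, because $0<s-s'<1$ and $\ph$ vanishes on the segment from $0$ to $-q$. Hence \eqref{drop} gives
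\begin{equation*}
f(z)-f(z')\ge\delta_{k+1}\ge\delta_{j+1}.
\end{equation*}
For every $\tau\in(0,\beta)$ there is a constant $C'_\tau$, independent of $j$, such that
\begin{equation*}
s-s'\le8\delta_{j-1}^\beta\le C'_\tau\delta_{j+1}^\tau\le C'_\tau\big(f(z)-f(z')\big)^\tau.
\end{equation*}
Thus $s\mapsto f(u+sq)$ is injective on $A_u$ and has a $\tau$-H\"older inverse. By (C), its range has dimension at least $\tau$. Letting $\tau\uparrow\beta$ proves (ii). $\h$

\section{Hausdorff Dimension of the Non-Calm Set}

In this section we prove the dimension formula and evaluate it for some familiar dynamics. The first step is to turn the functions of Theorem~\ref{flat} into targets with many Fr\'echet singular subgradients.

\begin{Proposition}\label{low} Let $q\in\Gamma(F)$, and suppose that either $\beta=0$ or $0<\beta<\alpha(q)$. Then there exists a compact target $\O$ such that
\begin{equation*}
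\dim\big\{x\in\Sf(\O)\;\big|\;T(x)<1\big\}\ge n-1+\beta.
\end{equation*}
\end{Proposition}
{\bf Proof.} Recall that we may assume $0\in F$. Take $\nu$ as in \eqref{nu}, and let $H:=\nu^\perp$, so that $q\in H$.

If $\beta=0$, take $\O:=H\cap q^\perp\cap\B$. Then $\la\nu,\cdot\ra\le0$ on $\dom(T)$. The set $\O-(0,1)q$ lies in $H\setminus\O$ and has dimension $n-1$. At each of its points $x$ we have $T(x)<1$ and $\nu\in\Hat\partial^\infty T(x)$, as required.

Now let $\beta>0$. Choose $\gamma>1$ with $\gamma\beta<\alpha(q)$, and choose $\ve\in(0,\|q\|/4]$ with $(2\ve)^{\gamma-1}\le1/2$. The function
\begin{equation*}
\ph(z):=d(q+z;F)^\gamma,\quad z\in H,
\end{equation*}
is convex and vanishes at $0$ and $-q$. By \eqref{below} applied to $\gamma\beta$, we have $\ph(sq)\ge s^{1/\beta}$ for small $s>0$. Take $A$, $f$ and $\eta$ from Theorem~\ref{flat}, and define
\begin{equation*}
\O:=\{z+f(z)\nu\;|\;z\in A\},\qquad G:=\O-(0,1)q.
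\end{equation*}
Since $\ph(z)\le\|z\|^\gamma$, the function $f$ is Lipschitz continuous. Thus $\O$ is compact and $\dim\O\le n-1$. Clearly $T<1$ on $G$.

We first estimate the dimension of $G$. Let $u\in H\cap q^\perp$ with $\|u\|<\eta$, and let $\sigma\in(1/4,3/4)$. If $z=u+sq\in A$, then $|s|\le1/4$, so $s+\sigma\in(0,1)$ and
\begin{equation*}
u-\sigma q+f(z)\nu=z+f(z)\nu-(s+\sigma)q\in G.
\end{equation*}
By Theorem~\ref{flat}(ii), the line $u-\sigma q+\R\nu$ meets $G$ in a set of dimension at least $\beta$. The points $u-\sigma q$ fill a nonempty open subset of $H$, so (D) gives $\dim G\ge n-1+\beta$. Since $\dim\O\le n-1$, we also have $\dim(G\setminus\O)\ge n-1+\beta$.

It remains to show that $\nu\in\Hat\partial^\infty T(x)$ for every $x\in G$. Write $x=z+f(z)\nu-rq$ with $z\in A$ and $0<r<1$, so that $T(x)\le r$. We claim that
\begin{equation}\label{normal}
\la\nu,y-x\ra\le(2\|y-x\|)^\gamma\;\mbox{ for all }y\in\O_r.
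\end{equation}
By \eqref{enl}, $y=z'+f(z')\nu-rv$ for some $z'\in A$ and $v\in F$. Put
\begin{equation*}
\Delta:=f(z')-f(z),\qquad D:=d(q+z'-z;F),\qquad\tilde v:=rv+(1-r)q\in F.
\end{equation*}
Then
\begin{equation}\label{id}
q+z'-z+\Delta\nu=y-x+\tilde v.
\end{equation}
Taking the inner product with $\nu$ gives $\la\nu,y-x\ra\le\Delta$, so we may assume $\Delta>0$. Theorem~\ref{flat}(i) and the bound $D\le\|z'-z\|\le2\ve$ give $\Delta\le D^\gamma\le D/2$. By \eqref{id},
\begin{equation*}
D\le\|q+z'-z-\tilde v\|\le\|y-x\|+\Delta\le\|y-x\|+D/2.
\end{equation*}
Hence $D\le2\|y-x\|$, and \eqref{normal} follows from $\Delta\le D^\gamma$.

We now pass from the enlargement to the epigraph, as in \cite[Theorem~4.3]{NC}. Let $(y,\lambda)\in\epi(T)$, and take $v\in F$ with $y+\lambda v\in\O$. Then $y':=y+(\lambda-r)^+v$ belongs to $\O_r$, and $(\lambda-r)^+\le|\lambda-T(x)|$. By \eqref{nu} and \eqref{normal},
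\begin{equation*}
\la\nu,y-x\ra\le\la\nu,y'-x\ra\le2^\gamma\big(\|y-x\|+\|F\|\,|\lambda-T(x)|\big)^\gamma.
\end{equation*}
Since $\gamma>1$, this shows that $\nu\in\Hat\partial^\infty T(x)$. $\h$

\medskip
The main result of the paper follows by matching this construction with Lemma~\ref{mono}.

\begin{Theorem}\label{main} Let $F$ be a compact convex set spanning $\R^n$, $n\ge2$.\\[1ex]
{\bf (i)} If $\Gamma(F)=\emptyset$, then $\Sf(\O)=\Sc(\O)=\SL(\O)=\emptyset$ for every target $\O$.\\
{\bf (ii)} If $\Gamma(F)\ne\emptyset$, then every target $\O$ satisfies
\begin{equation}\label{formula}
\dim\Sf(\O)\le\dim\Sc(\O)\le\dim\SL(\O)\le n-1+\alpha(F),
\end{equation}
and there is a compact target for which all three inequalities are equalities.
\end{Theorem}
{\bf Proof.} Assertion (i) follows from Proposition~\ref{opt}(i) and \eqref{chain}.

In \eqref{formula} only the last inequality needs proof, and we may assume $\alpha(F)<1$. Let $\alpha(F)<\beta<1$, $\ox\in\SL(\O)$ and $r:=T(\ox)$. Proposition~\ref{opt} gives $q\in\Gamma(F)$ and points $x_s\to\ox$ such that
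\begin{equation*}
\frac{T(\ox)-T(x_s)}{\|x_s-\ox\|^\beta}\ge\frac{r^{1-\beta}}2\cdot\frac s{d_q(s)^\beta}.
\end{equation*}
By \eqref{above}, $\ox\in E_{R,\beta}$ for every $R>r$. Thus $\SL(\O)\subset\bigcup_{R\in\N}E_{R,\beta}$, and Lemma~\ref{mono}(ii) gives $\dim\SL(\O)\le n-1+\beta$. Letting $\beta\dn\alpha(F)$ proves \eqref{formula}.

Let us now construct an extremal target. By Proposition~\ref{low}, there are numbers $\beta_j\to\alpha(F)$ and compact targets $\Theta_j$ such that
\begin{equation*}
G_j:=\big\{x\in\Sf(\Theta_j)\;\big|\;T^F_{\Theta_j}(x)<1\big\}\quad\mbox{satisfies}\quad\dim G_j\ge n-1+\beta_j.
\end{equation*}
Take pairwise disjoint closed balls $B_j\subset\R^n\setminus\{0\}$ that converge to the origin. Choose maps $\Phi_j(x):=a_j+\lambda_jx$ with $\lambda_j>0$ and $\Phi_j(\Theta_j+3\|F\|\B)\subset B_j$. The set
\begin{equation*}
\O:=\{0\}\cup\bigcup_j\Phi_j(\Theta_j)
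\end{equation*}
is compact. If $x\in\Theta_j+2\|F\|\B$, then every point reachable from $\Phi_j(x)$ within time $\lambda_j$ lies in $B_j$. Hence
\begin{equation*}
\min\big\{T^F_\O(\Phi_j(x)),\lambda_j\big\}=\lambda_j\min\big\{T^F_{\Theta_j}(x),1\big\}\;\mbox{ for all }x\in\Theta_j+2\|F\|\B.
\end{equation*}
The last set is a neighborhood of $G_j$. So near the graph points over $G_j$, the map $(x,t)\mapsto(\Phi_j(x),\lambda_jt)$ identifies $\epi(T^F_{\Theta_j})$ with $\epi(T^F_\O)$. It follows that $\Phi_j(G_j)\subset\Sf(\O)$ for all $j$, and therefore $\dim\Sf(\O)\ge n-1+\alpha(F)$. $\h$

\begin{Remark}{\rm Every point of $\dom(T)$ at which $T$ is discontinuous belongs to $\bigcup_{R\in\N}E_{R,\beta}$ for all $\beta\in(0,1)$. These points therefore form a set of dimension at most $n-1$. If $\alpha(F)>0$, the maximal dimension in Theorem~\ref{main} is thus carried by points where $T$ is continuous.}
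\end{Remark}

For smooth and polyhedral dynamics the exponent can be read off directly.

\begin{Corollary}\label{cor} The maximum of $\dim\Sc(\O)$ over all targets has the following values, and the same holds for $\Sf(\O)$ and $\SL(\O)$.\\[1ex]
{\bf (i)} It is $n-1+1/m$ if $F$ is a convex body with $C^\infty$ boundary and $0\notin F$. Here $m\in\{2,4,6,\dots,\infty\}$ is the least order of contact of ${\rm bd}(F)$ with a tangent line through the origin.\\
{\bf (ii)} It is $n-\frac12$ if $F=a+\B$ with $\|a\|>1$. For $\|a\|\le1$ the three sets are always empty.\\
{\bf (iii)} It is $n$ if $F$ is a polytope spanning $\R^n$ and $0\notin{\rm int}(F)$.
\end{Corollary}
{\bf Proof.} In (i) and (iii) the cone $C$ is closed, has nonempty interior and differs from $\R^n$, so $\Gamma(F)\ne\emptyset$.

In (i), the lines through the origin tangent to ${\rm bd}(F)$ are exactly the lines $\R q$ with $q\in\Gamma(F)$. The signed distance $\chi$ to ${\rm bd}(F)$, taken positive outside $F$, is smooth near $q$. The order of contact $m(q)$ is the order of vanishing of $s\mapsto\chi((1+s)q)$ at $0$. This function is nonnegative and equals $d_q(s)$ for $s\ge0$. So $m(q)$ is even or infinite, and $\alpha(q)=1/m(q)$.

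The first part of (ii) is the case $m=2$. If $\|a\|\le1$, then $C\setminus\{0\}$ is open, so $\Gamma(F)=\emptyset$.

In (iii), let $q\in\Gamma(F)$. One of the finitely many linear inequalities defining $F$ is active at $q$ and violated at $(1+s)q$ for all $s>0$. Hence $q$ is transversal and $\alpha(q)=1$. All three assertions now follow from Theorem~\ref{main}. $\h$

\medskip
The exponent $\frac12$ in (ii) comes from quadratic contact, as it does in Fu's theorem \cite{Fu} on the critical values of planar distance functions. Our last example shows that all the values allowed by \eqref{formula} occur.

\begin{Example}{\rm Let $\theta\colon[0,\infty)\to[0,\infty)$ be convex and vanish only at $0$, and consider
\begin{equation*}
F:=\big\{(y,t)\in\R^{n-1}\times\R\;\big|\;\theta\big((\|y\|-1)^+\big)\le t\le1\big\}.
\end{equation*}
Then $C$ is the closed upper half-space, $\Gamma(F)=\{(y,0)\;|\;\|y\|=1\}$, and $d_q(s)$ is comparable to $\theta(s)$ near $0$. The choice $\theta(s)=s^{1/\alpha}$ with $0<\alpha\le1$ gives the maximal dimension $n-1+\alpha$, and $\theta(s)=\int_0^se^{-1/t}\,dt$ gives $n-1$. If $\theta(s)=s/\log(1/s)$ near $0$, then all grazing velocities are tangential and $\alpha(F)=1$. For these dynamics $\SL(\O)$ is always Lebesgue null by Theorem~\ref{dich}, but it has dimension $n$ for some compact target.}
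\end{Example}

\end{document}
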